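# When Arithmetic Can Be Moved out of the Head of a Conditional Literal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer set programs may contain terms with many values, such as intervals. Without conditional literals, such terms can always be moved from atoms into comparisons. We ask when this can be done for the head of a conditional literal, up to strong equivalence. For linear terms and range-restricted programs, the answer is determined by a computable parameter of the head, its *rank*. Arithmetic of rank at most one can be moved out in every rule. Arithmetic of higher finite rank can be moved out in constraints and under negation, but not in general. For infinite rank this fails even in a constraint. A variant of the rank gives the same trichotomy for arbitrary terms, if range restriction is dropped and arbitrary built-in relations are allowed. Finally, for strictly safe programs of arity at most three without arithmetic in rule heads, answer set existence is $\Sigma^p_5$-complete if heads of conditional literals may contain intervals, and $\Sigma^p_4$-complete if they may not.

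## 1 Introduction

In Answer Set Programming (ASP), a problem is described by logic rules, and a solver such as CLINGO computes their answer sets. Methods for verifying these programs translate rules into formulas, and replace rules by simpler ones that are *strongly equivalent*, that is, interchangeable in every context [12,15,16]. This paper concerns one of the most elementary replacements. A body atom `p(X..Y)` can be rewritten as `p(V), V = X..Y`. Repeating this step makes a program *flat*: arithmetic occurs in comparisons only, where it behaves as a collection of built-in predicates.

Hansen and Lierler [11] gave an SM-based semantics for a language that has both conditional literals and arithmetic, two features previously treated separately [10,16]. In their language the replacement above is no longer sound. Consider Listing 1.

```
1  w :- p(0..X)   : q(X).
2  w :- p(X..X+1) : q(X).
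3    :- p(X..Y)   : q(X,Y).
```
*Listing 1. Intervals in the heads of conditional literals.*

The body in line 3 says that $p$ holds for some element of every interval listed by $q$. Moving the interval into the conditions would change "some" to "all". Accordingly, the translation $\tau^*$ of [11] places an existential quantifier under the universal one. An auxiliary predicate can take over this quantifier, but at the cost of strong equivalence. When does some other rewriting succeed?

We show that the three lines illustrate all the possibilities for linear terms. Line 1 is strongly equivalent to a flat program. Line 2 is not, although the constraint with the same body is. Line 3 is not, even though it is a constraint. The case that applies depends on the *rank* of the head, which measures how many values each of many instances can have that no other of these instances has.

Hansen and Lierler propose to simplify the output of $\tau^*$ by extending Lifschitz's natural translation $\nu$ [14] to conditional literals. That translation applies to regular rules, whose body literals contain no intervals. Our results determine what this restriction loses once conditional literals are admitted.

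Several of our tools come from elsewhere. The rewriting rests on a theorem of Ding, Seymour and Winkler [2]. The negative results adapt the closure under intersection used by Eiter et al. to study the elimination of disjunction [4], and a counting argument for depth-three circuits [13]. To compute the rank, we adapt ideas used for infinite cliques in linear arithmetic [1] to arbitrarily large finite cliques. The closest complexity results are those for bounded arity [3], where answer set existence is $\Sigma^p_2$-complete for normal programs and $\Sigma^p_3$-complete for disjunctive programs.

Section 2 reviews the language and Section 3 defines the rank. Section 4 contains the two trichotomies, Theorems 1 and 2, and Section 5 contains the complexity result, Theorem 3. Propositions 2–6 are proved in the appendix.

## 2 Logic Programs

### 2.1 Review: Syntax and HT-models

We use the language of [11], a fragment of Abstract Gringo [8], and identify numerals with integers. *Precomputed terms* are integers, symbolic constants, *inf* and *sup*. Terms are built from these and from variables by the operations $+$, $-$, $\times$, $/$, $\backslash$ (remainder), $..$ (interval) and $|\cdot|$.

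A ground term $t$ has a finite set $[t]$ of values. A precomputed term is its own value. An operation is applied to all combinations of integer values of its operands, and $m..n$ yields the integers from $m$ to $n$. For a tuple $\mathbf t$, the set $[\mathbf t]$ is the product of the value sets of its members.

A *basic literal* has the form $\ell(\mathbf t)$, where $\ell$ is $p$, $\mathit{not}\ p$ or $\mathit{not\ not}\ p$. A *conditional literal* is $H:\mathbf L$, where the *head* $H$ is a basic literal, a comparison or $\bot$, and the *conditions* $\mathbf L$ are basic literals and comparisons. If $\mathbf L$ is empty, it is identified with $H$.

A *rule* is $Hd\leftarrow B_1;\dots;B_n$, where the $B_i$ are conditional literals and $Hd$ is $p(\mathbf t)$, $\{p(\mathbf t)\}$ or, in a *constraint*, $\bot$. A *program* is a finite set of rules. A variable is *global* in a rule if it occurs in $Hd$, or in the head but not the conditions of some $B_i$. Otherwise it is *local*. An *instance* of a rule substitutes precomputed terms for the global variables.

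An *HT-interpretation* is a pair $\langle S,T\rangle$ of sets of precomputed atoms with $S\subseteq T$. It satisfies

- $p(\mathbf v)$ if $p(\mathbf v)\in S$, $\mathit{not}\ p(\mathbf v)$ if $p(\mathbf v)\notin T$, and $\mathit{not\ not}\ p(\mathbf v)$ if $p(\mathbf v)\in T$, for precomputed $\mathbf v$;
- a ground basic literal or comparison, if this holds for some values of its terms;
- $H:\mathbf L$ if, under every substitution for the local variables, each of $\langle S,T\rangle$ and $\langle T,T\rangle$ satisfies $H$ whenever it satisfies $\mathbf L$;
- a rule head $p(\mathbf t)$ if all atoms $p(\mathbf v)$ with $\mathbf v\in[\mathbf t]$ are in $S$, and $\{p(\mathbf t)\}$ if those of them that are in $T$ are in $S$.

It never satisfies $\bot$. A body satisfied by $\langle S,T\rangle$ is also satisfied by $\langle T,T\rangle$.

An HT-interpretation *violates* an instance if it satisfies the body but not the head. The pair $\langle S,T\rangle$ is an *HT-model* of a program if neither it nor $\langle T,T\rangle$ violates an instance. The set $T$ is an *answer set* if $\langle T,T\rangle$ is the only HT-model with second component $T$. These definitions spell out the translation $\tau$, which agrees with the SM-based semantics [11, Theorem 2]. Programs are strongly equivalent iff they have the same HT-models [12, Theorem 3].

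### 2.2 Flat Programs

A program is *flat* if no operation occurs inside its atoms.

A list of basic literals and comparisons *binds* a set of variables if they can be ordered so that each one is

1. an argument of an unnegated atom of the list, or
2. the left side of a comparison $V=s$ of the list, where the variables of $s$ come earlier, or
3. an argument of a doubly negated atom of the list.

A rule is *range-restricted* if the basic literals and comparisons of its body bind the global variables, and the conditions of each conditional literal bind its local variables (global variables counting as earlier). It is *safe* if clauses 1 and 2 suffice, and *strictly safe* if clause 1 suffices.

We assume that every global variable occurs in a basic literal or comparison of the body, so that our transformations keep it global. Adding $V=V$ to the body achieves this.

A conditional literal is *critical* if it has at least one condition and its head is a basic literal containing an interval. All other arithmetic is handled by the familiar replacement.

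**Proposition 1.** *A program without critical literals is strongly equivalent to a flat program. The transformation preserves range restriction and safety.*

*Proof.* Let $t$ be an argument of an atom, and suppose it contains an operation. Replace it by a fresh variable $V$. If the atom is in the rule head or in a basic literal of the body, add $V=t$ to the body. If it is in a condition, add $V=t$ to the same list of conditions. If it is in the head of $H:\mathbf L$ with $\mathbf L$ nonempty, then $t$ has at most one value; add $V=t$ to the conditions, and add $t=t:\mathbf L$ to the body. In each case the old and new rules are violated by the same HT-interpretations. ∎

## 3 The Rank of a Conditional Literal

A *pattern* $\pi=(\mathbf t,\mathbf Z,\mathbf X)$ is a tuple of terms with a partition of its variables into two lists. The pattern of a literal $\ell(\mathbf t):\mathbf L$ in a rule has the global variables of $\mathbf t$ as $\mathbf Z$ and the local ones as $\mathbf X$. A pattern is *linear* if every product in it has a ground factor, and the second operand of every $/$ and $\backslash$ is ground.

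For integer tuples $\mathbf z,\mathbf x$, let $F(\mathbf z,\mathbf x)$ be the set of values of $\mathbf t$ after substituting them for $\mathbf Z,\mathbf X$. In a list of sets, an element is *private* if it belongs to exactly one member of the list.

**Definition 1.** Let $d\ge1$, and let $m$ be a positive integer or $\omega$. An *$(m,d)$-forest* of $\pi$ consists of one tuple $\mathbf z$ and $m$ tuples $\mathbf x_i$ such that each of the sets $F(\mathbf z,\mathbf x_i)$ has at least $d$ private elements.

- The *rank* of $\pi$ is the supremum of the $d$ for which $(m,d)$-forests exist for all finite $m$.
- The *$\omega$-rank* of $\pi$ is the supremum of the $d$ for which an $(\omega,d)$-forest exists.

The supremum of the empty set is $0$.

*Example 1.* The value sets of $0..X$ form a chain, so line 1 of Listing 1 has rank $0$. Lines 2 and 3 have ranks $2$ and $\infty$. The literal $\mathit{asg}(V,1..3):\mathit{vtx}(V)$, which says that every vertex has a color, has rank $3$. If $3$ is replaced by a global variable, the rank becomes $\infty$. In all these cases the $\omega$-rank equals the rank.

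*Example 2.* The term $(X..Y)+0\times(0..X)+0\times(Y..Z)$ has values only when $0\le X\le Y\le Z$. With $Z$ global and $X,Y$ local, it has rank $\infty$ and $\omega$-rank $0$.

Our negative results concern two strictly safe *test rules*, in which $w,g,p,q$ are distinct predicate symbols:
$$R_\pi:\quad w\leftarrow g(\mathbf Z);\ p(\mathbf t):q(\mathbf X),\qquad\qquad C_{\pi,\ell}:\quad \bot\leftarrow g(\mathbf Z);\ \ell(\mathbf t):q(\mathbf X).$$
For the positive results, call a critical literal *classical* if its head begins with *not* or it occurs in a constraint.

## 4 Flattening Conditional Literals

### 4.1 Preliminaries: Presburger Arithmetic

*Definable* means first-order definable in $(\mathbb Z,+,<)$, and $\|\cdot\|$ is the sum of the absolute values of the entries of a tuple. We use the following standard facts.

- The theory of $(\mathbb Z,+,<)$ is decidable, and every formula can be effectively converted into a disjunction of conjunctions of linear inequalities and congruences.
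- Every definable set is a finite union of images of sets $\mathbb N^r$ under integer affine maps [9].
- Definable functions grow at most linearly.

For a linear pattern, induction on terms shows that $\mathbf v\in F(\mathbf z,\mathbf x)$ is effectively definable and implies $\|\mathbf v\|=O(1+\|\mathbf z\|+\|\mathbf x\|)$. Here we ignore arguments that are non-integer constants, since they have no effect on forests.

### 4.2 Rewriting with Selectors

We will narrow every value set to at most $d$ elements, using a parameter $\mathbf y$ that is common to all values of the local variables.

An argument in $\mathbf t$ is *passive* if it is a precomputed term, or a variable that is nowhere in $\mathbf t$ in the scope of an operation. A tuple without passive arguments has values only when all its variables are integers, and these values are integer tuples.

**Definition 2.** Consider a pattern without passive arguments. A *selector of width $d$* assigns to all integer tuples $\mathbf y,\mathbf z,\mathbf x$ with $F(\mathbf z,\mathbf x)\ne\emptyset$ a set $G(\mathbf y,\mathbf z,\mathbf x)\subseteq F(\mathbf z,\mathbf x)$ with between $1$ and $d$ elements. The length of $\mathbf y$ is fixed. We require that for all $\mathbf z$ and all sets $Q,P$: if $P$ meets $F(\mathbf z,\mathbf x)$ for every $\mathbf x\in Q$, then there is $\mathbf y$ such that $P$ meets $G(\mathbf y,\mathbf z,\mathbf x)$ for every $\mathbf x\in Q$.

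**Proposition 2.** *Let $\pi$ have no passive arguments, and let $d\ge1$.*

*(a) If $\pi$ is linear and has rank at most $d$, one can compute a definable selector of width $d$ and a constant $c$ such that, for nonempty $Q$, the tuple $\mathbf y$ can be chosen with $\|\mathbf y\|\le c(1+\|\mathbf z\|+\|\mathbf x\|)$ for some $\mathbf x\in Q$.*

*(b) If $\pi$ has $\omega$-rank at most $d$, it has a selector of width $d$. If $\pi$ is also linear, it has a computable one.*

Consider a rule $Hd\leftarrow B;\mathit{Body}$, where $B$ is critical and has either a linear pattern of rank at most $d$ (case (a)) or $\omega$-rank at most $d$ (case (b)). Up to the order of arguments, $B$ is $\ell(\mathbf u,\mathbf s):\mathbf L$, where $\mathbf u$ lists the passive arguments. In this construction, $\mathbf Z$, $\mathbf X$ and $F$ refer to the pattern of $\mathbf s$. Its ranks are no larger than those of $B$, because the variables in $\mathbf u$ can be held fixed.

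If $\mathbf u$ contains no local variable, take $G$ from Proposition 2. If it contains one, varying that variable makes the value sets of $(\mathbf u,\mathbf s)$ disjoint. Then $\mathbf s$ never has more than $d$ values, and we take $G=F$ and $c=1$.

For a relation $\Phi$ on integers, $\lceil\Phi\rceil$ denotes a condition expressing it. In case (a), $\Phi$ is definable. A literal with this condition abbreviates a list of literals, one for each disjunct of a quantifier-free form of $\Phi$, with congruences written using $\backslash$. In case (b) it is a *built-in relation*, that is, an additional kind of comparison with a fixed meaning.

Let $\mathbf Y,\mathbf Y'$ be fresh global variables, and let the $\mathbf V$'s below be fresh local variables. Write $\mathit{Sel}(\mathbf Y;\mathbf V_1,\dots,\mathbf V_d)$ for the conditions
$$\mathbf V_1=\mathbf s,\ \dots,\ \mathbf V_d=\mathbf s,\ \lceil G(\mathbf Y,\mathbf Z,\mathbf X)=\{\mathbf V_1,\dots,\mathbf V_d\}\rceil,$$
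where equalities of tuples are read componentwise. We replace the rule by
$$Hd\leftarrow \bot:\mathbf L;\ \mathit{Body}\qquad\text{and}\qquad Hd\leftarrow A;\ D;\ B';\ \mathit{Body},\tag{1}$$
with the following components.

- $A$ provides the parameters. In case (a), it contains a copy of $\mathbf L$, with fresh global variables for the local ones and *not not* before each unnegated atom. It also contains $Y=(-b)..b$ for each $Y$ in $\mathbf Y,\mathbf Y'$. Here $b$ is the term $c\times(1+\|\mathbf Z\|+\|\mathbf X^*\|)$, and $\mathbf X^*$ is the copy of $\mathbf X$. In case (b), $A$ consists only of the comparisons $Y=Y+0$.
- $D$ says that $\mathbf s$ has values. It consists of $U=U+0:\mathbf L$ for each variable $U$ of $\mathbf s$, and $\bot:\mathbf L,\lceil F(\mathbf Z,\mathbf X)=\emptyset\rceil$.
- If $B$ is classical, $B'$ is
$$\bot:\mathbf L,\ \mathit{Sel}(\mathbf Y;\mathbf V_1,\dots,\mathbf V_d),\ \bar\ell(\mathbf u,\mathbf V_1),\dots,\bar\ell(\mathbf u,\mathbf V_d),\tag{2}$$
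where $\bar\ell$ is $\mathit{not\ not}\ p$ if $\ell$ is $\mathit{not}\ p$, and is $\mathit{not}\ p$ otherwise.
- If $B$ is not classical and $d=1$, then $B'$ consists of
$$p(\mathbf u,\mathbf V):\mathbf L,\ \mathit{Sel}(\mathbf Y;\mathbf V),\ \mathit{not\ not}\ p(\mathbf u,\mathbf V),\tag{3}$$
$$p(\mathbf u,\mathbf V'):\mathbf L,\ \mathit{Sel}(\mathbf Y;\mathbf V),\ \mathit{Sel}(\mathbf Y';\mathbf V'),\ \mathit{not}\ p(\mathbf u,\mathbf V).\tag{4}$$

**Proposition 3.** *If $B$ is classical or $d=1$, the rule is strongly equivalent to the pair (1).*

### 4.3 Obstacles to Flattening

Fix an $(m,d)$-forest of $\pi$, with $m\le\omega$. Let $F_i=F(\mathbf z,\mathbf x_i)$ and $U=\bigcup_iF_i$. For $P\subseteq U$, let $M(P)$ consist of $g(\mathbf z)$, all atoms $q(\mathbf x_i)$, and the atoms $p(\mathbf v)$ with $\mathbf v\in P$. Define $I_P$ as follows.

- For $R_\pi$, it is $\langle M(P),M(U)\cup\{w\}\rangle$.
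- For $C_{\pi,\ell}$, it is $\langle M(P),M(P)\rangle$, with $U\setminus P$ in place of $P$ if $\ell$ is $\mathit{not}\ p$.

In both cases, $I_P$ is an HT-model of the test rule iff $P$ misses some $F_i$. A *transversal* is a set consisting of one private element of each $F_i$.

**Proposition 4.** *Let $\Pi$ be a flat program, possibly with built-in relations, in which each conditional literal contains at most $k$ atoms, $k\ge 1$. Suppose that $\Pi$ and the test rule have the same HT-models $\langle S,T\rangle$ with $M(\emptyset)\subseteq S\subseteq T\subseteq M(U)\cup\{w\}$. Then $I_P$ violates an instance of $\Pi$ for every transversal $P$. Moreover, for each instance $\rho$:*

*(a) In the case of $R_\pi$, there is at most one transversal $P$ such that $I_P$ violates $\rho$.*

*(b) In the case of $C_{\pi,\ell}$, for every finite $j\le m$ there are at most $k^j$ sets of size $j$ such that every transversal $P$ for which $I_P$ violates $\rho$ includes one of them.*

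To apply this to range-restricted programs, we need forests with small entries.

**Proposition 5.** *Let $\pi$ be linear.*

*(a) If its rank is infinite, then for each fixed $m$ it has $(m,n)$-forests with entries $O(n)$.*

*(b) If its rank is finite and at least $2$, it has $(n,2)$-forests with entries $O(n)$.*

**Proposition 6.** *The rank of a linear pattern is computable.*

### 4.4 The Trichotomies

**Theorem 1.** *(a) Let $\Pi$ be a range-restricted program in which every critical literal has a linear pattern, and either has rank at most $1$ or is classical and has finite rank. Then one can compute a range-restricted flat program strongly equivalent to $\Pi$. If $\Pi$ is safe, one can also compute a safe flat program with the same HT-models $\langle S,T\rangle$ among those in which $S$ and $T$ agree on the predicates in the conditions of critical literals.*

*(b) Let $\pi$ be linear. If its rank is at least $2$, no range-restricted flat program is strongly equivalent to $R_\pi$. If its rank is infinite, none is strongly equivalent to $C_{\pi,\ell}$. In both cases the difference shows on a finite $\langle S,T\rangle$ in which $S$ and $T$ agree on $g$ and $q$.*

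The flat programs in (b) may use nonlinear arithmetic.

*Proof.* (a) Compute the ranks by Proposition 6. Remove the critical literals one at a time by Propositions 2(a) and 3, and then apply Proposition 1. The rules (1) are range-restricted: $A$ binds the new global variables, and $\mathit{Sel}$ binds the new local ones. When $S$ and $T$ agree on the predicates of $\mathbf L$, the double negations added in $A$ can be omitted, and then safety is preserved.

(b) Suppose that a range-restricted flat program $\Pi$ agrees with the test rule on all such finite interpretations. Take a finite forest, and let $N\ge2$ bound the absolute values of the integers in $M(U)$.

In an instance violated by some $I_P$, each global variable is an argument of an atom of $M(U)$ or a value of a term in earlier variables. By induction, it is either one of finitely many non-integer constants or an integer bounded by a polynomial in $N$. So there are at most $N^e$ such instances, where $e$ does not depend on the forest. By Proposition 4, the number of transversals is at most $N^e$ for $R_\pi$, and at most $N^ek^m$ for $C_{\pi,\ell}$.

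If the rank is infinite, fix $m>e$. Proposition 5(a) gives at least $n^m$ transversals with $N=O(n)$, which contradicts both bounds for large $n$. If the rank is finite and at least $2$, Proposition 5(b) gives at least $2^n$ transversals with $N=O(n)$, which contradicts the first bound. ∎

*Remark.* The first claim of (a) fails with "safe" in place of "range-restricted". Line 1 of Listing 1 has the HT-model $\langle\emptyset,\{w,q(n)\}\rangle$, and is violated once any $p(a)$ with $0\le a\le n$ is added to the second component. A safe flat program has only finitely many instances that can be violated with $S=\emptyset$. As in Proposition 4(b), each accounts for at most $k$ values of $a$, which is too few for large $n$.

**Theorem 2.** *(a) Let $\Pi$ be a program in which every critical literal either has $\omega$-rank at most $1$ or is classical and has finite $\omega$-rank. Then $\Pi$ is strongly equivalent to a flat program with built-in relations. If the critical literals have linear patterns, built-in relations are not needed. The flat program need not be range-restricted.*

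*(b) Let $\pi$ be any pattern. If its $\omega$-rank is at least $2$, no flat program is strongly equivalent to $R_\pi$, even with built-in relations. If its $\omega$-rank is infinite, the same holds for $C_{\pi,\ell}$.*

*Proof.* (a) Apply Propositions 2(b), 3 and 1. For linear patterns, the built-in relations are computable, and they occur only as conditions. Every computably enumerable relation on integers is the projection of the set of integer zeros of a polynomial [17]. So each such condition can be replaced by a polynomial equation with fresh local variables.

(b) A program has countably many instances. An $(\omega,2)$-forest has uncountably many transversals, so Proposition 4(a) proves the first claim.

For the second, take an $(\omega,k+1)$-forest and fix $k+1$ private elements of each set. Choose one from each set, uniformly and independently. The resulting transversal $P$ includes a given set of size $j$ with probability at most $(k+1)^{-j}$. By Proposition 4(b), $I_P$ violates a given instance with probability at most $(k/(k+1))^j$ for every $j$, hence with probability $0$. So for some transversal $P$ no instance is violated, contrary to Proposition 4. ∎

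Together with Example 1, the theorems justify the claims made about Listing 1. Linearity is essential for an effective criterion.

**Corollary 1.** *For arbitrary patterns $\pi$, it is undecidable whether $C_{\pi,p}$ is strongly equivalent to a flat program. The same holds for range-restricted flat programs.*

*Proof.* Given an integer polynomial $f(\mathbf Z)$, take the term $(X..Y)+0\times(|f(\mathbf Z)|..0)$ with $X,Y$ local. If $f$ has no integer zero, the term never has a value, and the head of the conditional literal can be replaced by $\bot$. Otherwise the $\omega$-rank is infinite, and Theorem 2(b) applies. The existence of integer zeros is undecidable [17]. ∎

## 5 Complexity

The quantifier hidden in the head of a conditional literal also has a computational cost. We assume that integers are written in binary and that symbolic constants can be compared in polynomial time. *Checking* asks whether a given finite set is an answer set of a given program. *Existence* asks whether a given program has an answer set.

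**Theorem 3.** *Consider strictly safe programs with predicates of arity at most three and no operations in rule heads.*

*(a) Checking is $\Pi^p_4$-complete and existence is $\Sigma^p_5$-complete. Hardness holds with a single critical literal, whose pattern is linear.*

*(b) If no conditional literal with nonempty conditions has an interval in its head, checking is $\Pi^p_3$-complete and existence is $\Sigma^p_4$-complete. Hardness holds without arithmetic.*

*Proof. Membership.* Let $T$ be finite. By strict safety, only substitutions of terms occurring in $T$ matter. All values of terms then have polynomial length. Satisfaction of a ground basic literal or comparison is therefore in NP: guess a value for each subterm. Failure of a rule head is in NP for the same reason.

Hence satisfaction of a conditional literal is in $\Pi^p_2$, violation of some instance is in $\Sigma^p_3$, and checking, which quantifies over all $S\subsetneq T$, is in $\Pi^p_4$. In case (b), satisfaction of a literal with nonempty conditions is in coNP, and the later bounds drop by one level.

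If $T$ is an answer set, let $S$ consist of its atoms whose predicate and arguments occur in the program. Strict safety and the restriction on rule heads make $\langle S,T\rangle$ an HT-model. So $T=S$ has polynomial size and can be guessed.

*Hardness.* Consider $\exists\mathbf A\forall\mathbf B\exists\mathbf Z\forall\mathbf X\exists\mathbf Y\,\varphi$, with $\varphi$ in 3-CNF and variables ranging over $\{0,1\}$. Its truth is $\Sigma^p_5$-complete, and $\Pi^p_4$-complete when $\mathbf A$ is empty.

We use the usual reduction to subset sum. Let $\sigma_j$ be the sum of the literals of clause $j$, reading $\neg U$ as $1-U$. Then $\varphi$ holds iff $\sum_j10^j(\sigma_j-E_j)=0$ for some $E_j\in\{1,2,3\}$. Collect like terms so that each variable occurs once. Replace each member of $\mathbf Y$ by $(0..1)$ and each $E_j$ by $(1..3)$. The resulting term $t$ has the value $0$ iff $\exists\mathbf Y\varphi$.

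The program uses saturation [5], with disjunction simulated by nested implications as in [7]. It contains the facts $\mathit{bit}(0)$, $\mathit{bit}(1)$, $\mathit{zero}(0)$, the constraint $\bot\leftarrow\mathit{not}\ w$, the rules
$$a_i(v)\leftarrow\mathit{not}\ a_i(v'),\qquad b_i(v)\leftarrow b_i(v):b_i(v'),\qquad b_i(v)\leftarrow w$$
for $(v,v')\in\{(0,1),(1,0)\}$, and the rule
$$w\leftarrow a_1(A_1);\dots;\ b_1(B_1);\dots;\ \mathit{bit}(Z_1);\dots;\ \mathit{zero}(t):\mathit{bit}(X_1),\dots,\mathit{bit}(X_n).$$

For an assignment $\alpha$ to $\mathbf A$, let $T_\alpha$ consist of the facts, $w$, the atoms $a_i(\alpha_i)$, and all atoms $b_i(0),b_i(1)$. Each $\langle T_\alpha,T_\alpha\rangle$ is an HT-model. Every answer set $T$ includes some $T_\alpha$, and then $\langle T_\alpha,T\rangle$ is an HT-model, so $T=T_\alpha$.

For $S\subsetneq T_\alpha$, the pair $\langle S,T_\alpha\rangle$ is an HT-model iff

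- $S$ contains the facts and the atoms $a_i(\alpha_i)$, but not $w$;
- $S$ contains $b_i(0)$ or $b_i(1)$ for each $i$;
- $\exists\mathbf Z\forall\mathbf X\exists\mathbf Y\varphi$ is false under $\alpha$ and every assignment $\beta$ to $\mathbf B$ with all $b_i(\beta_i)\in S$.

Thus $T_\alpha$ is an answer set iff $\forall\mathbf B\exists\mathbf Z\forall\mathbf X\exists\mathbf Y\varphi$ holds under $\alpha$. This proves (a).

For (b), start from $\exists\mathbf A\forall\mathbf B\exists\mathbf Z\forall\mathbf X\,\neg\varphi$. Let $\mathbf U_j$ be the variables of clause $j$, and add facts for a ternary predicate $c_j$ listing the triples that satisfy this clause. In the last rule, replace $\mathit{zero}(t)$ by $\bot$ and add all $c_j(\mathbf U_j)$ to the conditions. The same argument applies. ∎

## 6 Conclusions and Future Work

Up to strong equivalence, conditional literals with arithmetic inside their atoms express more than conditional literals with built-in relations. The difference comes only from intervals in their heads, and the two ranks identify the heads responsible for it. In particular, by Proposition 1 and Theorem 2, an extension of $\nu$ that keeps intervals out of body literals cannot cover line 2 or line 3 of Listing 1, whatever strongly equivalent rewriting is applied first.

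Our criteria classify heads with arbitrary conditions. A particular rule of high rank may still have a flat equivalent because of its conditions or its context, and it would be useful to detect common cases of this. We have also not bounded the size of the rewritten program or the cost of computing the rank. Both matter for use in a verification tool.

## Appendix: Proofs of Propositions 2–6

### A.1 Proof of Proposition 2

Subsets of a countable universe form a compact metrizable space under pointwise convergence. All limits of sets are taken in this space.

**Fact 1** (Ding, Seymour and Winkler [2]). *Let $\mathcal H$ be a finite family of nonempty finite sets. Suppose that it has no $a$ pairwise disjoint members, and no $b$ members of which every two share an element lying in none of the other $b-2$. Then some set of size bounded by an explicit function of $a$ and $b$ meets all members of $\mathcal H$.*

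Call a family of finite sets *$(m,d)$-thin* if every list of $m$ members contains one with at most $d$ private elements. Lists may have repetitions, and a repeated member has no private elements.

**Lemma 1.** *A nonempty finite $(m,d)$-thin family has a list of $m-1$ members whose union $K$ satisfies $|F\setminus K|\le d$ for every member $F$.*

*Proof.* Choose the list so that $|K|$ is largest. Append $F$, and delete a member with at most $d$ private elements. The new union has at least $|K\cup F|-d$ elements, and at most $|K|$. ∎

**Lemma 2.** *From $m$ and $d$ one can compute $r$ with the following property. Let $\mathcal F$ be a countable $(m,d)$-thin family, and let $P$ meet all its members. Then there are $W\subseteq P$ with $|W|\le r$, and a union $K$ of at most $m-1$ limits of members of $\mathcal F$, such that every $F\in\mathcal F$ disjoint from $W$ satisfies $F\cap P\subseteq F\setminus K$ and $|F\setminus K|\le d$.*

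*Proof.* Call $F$ *light* if $|F\cap P|\le d$, and *heavy* otherwise.

If there are no light sets, put $K=\emptyset$. Otherwise enumerate them and apply Lemma 1 to the first $n$. Pass to a subsequence of the $n$ along which each of the $m-1$ chosen sets converges, and let $K$ be the union of the limits. Then $|K\cap P|\le(m-1)d$. Every light $F$ is finite, so it satisfies $|F\setminus K|\le d$.

Now consider the sets $F\cap P$ with $F$ heavy. No $m$ of them are pairwise disjoint, since the corresponding sets $F$ would have $d+1$ private elements each. Nor are there $m+d+1$ of them of which every two share an element lying in no other. Otherwise each of the first $m$ would have $d+1$ elements that are private among these $m$, namely those it shares with the last $d+1$.

By Fact 1, any finitely many heavy sets are met by a subset of $P$ of size at most some $r_0(m,d)$. Taking a limit along a subsequence gives a set $W_0\subseteq P$ of size at most $r_0$. It meets all heavy sets, because they are finite.

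Put $W=W_0\cup(K\cap P)$. A set $F$ disjoint from $W$ is light and has no element in $K\cap P$. ∎

*Proof of Proposition 2(a).* Search for an $m$ for which there is no $(m,d+1)$-forest; this is decidable for each $m$. For every $\mathbf z$, the sets $F(\mathbf z,\mathbf x)$ then form an $(m,d)$-thin family.

Write $\mathbf v\in F(\mathbf z,\mathbf x)$ as a Boolean combination of conditions $a_i(\mathbf v)\le b_i(\mathbf z,\mathbf x)$ and $a_i(\mathbf v)\equiv b_i(\mathbf z,\mathbf x)\pmod M$, with $a_i$ linear and $b_i$ affine. Replace each $b_i(\mathbf z,\mathbf x)$ by an independent parameter. It ranges over $\mathbb Z\cup\{\pm\infty\}$ in an inequality, and over residues in a congruence. The sets so described include all limits of sets $F(\mathbf z,\mathbf x)$: pass to a subsequence along which each parameter is constant or tends to $\pm\infty$.

Thus an integer tuple $\mathbf y$ of fixed length can definably describe a set $W$ of at most $r$ tuples and a union $K$ of at most $m-1$ such sets. Tuples that are not valid descriptions stand for $W=K=\emptyset$. Writing $F$ for $F(\mathbf z,\mathbf x)$ and taking minima lexicographically, put
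$$G(\mathbf y,\mathbf z,\mathbf x)=\begin{cases}\{\min(F\cap W)\}&\text{if }F\cap W\neq\emptyset,\\ F\setminus K&\text{if }F\cap W=\emptyset\text{ and }1\le|F\setminus K|\le d,\\ \{\min F\}&\text{otherwise.}\end{cases}\tag{5}$$
This is definable. It is a selector by Lemma 2, applied to the sets $F(\mathbf z,\mathbf x)$ with $\mathbf x\in Q$.

It remains to bound $\mathbf y$. If $Q$ is infinite, it contains tuples of arbitrarily large norm, and any $c\ge1$ works. For finite $Q$, note that for fixed $\mathbf z$ and $n$, the maps $G(\mathbf y,\mathbf z,\cdot)$ have finitely many restrictions to $\{\mathbf x:\|\mathbf x\|\le n\}$. Let $\beta(\mathbf z,n)$ be the least number such that each restriction is obtained with $\|\mathbf y\|\le\beta(\mathbf z,n)$. This function is definable, so $\beta(\mathbf z,n)\le c(1+\|\mathbf z\|+n)$ for some $c\ge 1$, which can be found by search. Take $n$ to be the largest norm in $Q$. ∎

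*Proof of Proposition 2(b).* Fix $\mathbf z$. Let $\mathcal F$ be the family of sets $F(\mathbf z,\mathbf x)$, and let $\mathcal K$ be its closure.

For every $K\in\mathcal K$ there is a finite set $E_K$ such that each $F\in\mathcal F$ agreeing with $K$ on $E_K$ has $|F\setminus K|\le d$. Otherwise we could choose $F_1,F_2,\dots$ so that $|F_n\setminus K|>d$ and $F_n$ agrees with $K$ on $F_1\cup\dots\cup F_{n-1}$. An element common to two of these sets would lie in $K$, so they would give an $(\omega,d+1)$-forest.

If $E_K=E_{K'}$ and $K,K'$ agree on this set, taking limits gives $|K'\setminus K|\le d$ and $|K\setminus K'|\le d$. There are countably many pairs $(E_K,K\cap E_K)$, so $\mathcal K$ is countable.

Given $P$, the compact set $\mathcal K$ is covered by the following open sets: the sets containing $\mathbf v$, for each $\mathbf v\in P$; and the sets agreeing with $K$ on $E_K$, for each $K\in\mathcal K$ disjoint from $P$. A finite subcover gives a finite $W\subseteq P$ and sets $K_1,\dots,K_n\in\mathcal K$ disjoint from $P$, such that each $F\in\mathcal F$ meets $W$ or has $|F\setminus K_j|\le d$ for some $j$.

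Let a single integer $y$ enumerate the countably many lists $(W,K_1,\dots,K_n)$. Define $G$ as in (5), using the first $K_j$, if any, with $1\le|F\setminus K_j|\le d$. For the list obtained from $P$, this set $G$ meets $P$ whenever $F$ does.

For a linear pattern, let $y$ encode $W$ and the parameters that describe the $K_j$ as in part (a). Then $G$ is computable. ∎

### A.2 Proof of Proposition 3

Fix an instance of the rule and an HT-interpretation $\langle S,T\rangle$. It suffices to show that
$$\langle S,T\rangle\text{ satisfies }B\quad\text{iff}\quad\text{it satisfies }\bot:\mathbf L\text{ or some instance of }A;D;B'.\tag{6}$$
For classical $B$ we need only the case $S=T$. Indeed, if $\ell$ begins with *not*, both sides of (6) depend only on $T$. Whether $\langle S,T\rangle$ is an HT-model of a constraint also depends only on $T$.

Call a substitution for the local variables of $B$ *active* in an HT-interpretation that satisfies $\mathbf L$ under it. Substitutions active in $\langle S,T\rangle$ are active in $\langle T,T\rangle$. If none is active in $\langle T,T\rangle$, both $B$ and $\bot:\mathbf L$ hold. So assume that one is, in which case $\bot:\mathbf L$ fails.

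The list $D$ holds iff $\mathbf s$ has a value under each substitution active in $\langle T,T\rangle$. Both sides of (6) imply this, so we assume it. Then the variables of $\mathbf s$ are integers under active substitutions. Also $A$ forces $\mathbf Y,\mathbf Y'$ to be integers, so $\mathit{Sel}$ has its intended meaning.

Suppose that $\langle S,T\rangle$ satisfies $B$, and let $I$ be $\langle S,T\rangle$ or $\langle T,T\rangle$. Then there is a tuple $\mathbf y_I$ such that, under each substitution active in $I$,
$$I\text{ satisfies }\ell(\mathbf u,\mathbf v)\text{ for some }\mathbf v\in G(\mathbf y_I,\mathbf z,\mathbf x).\tag{7}$$
If $\mathbf u$ contains a local variable, then $G=F$ and $\mathbf y_I=\mathbf 0$ works. Otherwise apply Definition 2, with $P$ the set of $\mathbf v$ such that $I$ satisfies $\ell(\mathbf u,\mathbf v)$, and $Q$ the set of values of $\mathbf X$ under substitutions active in $I$.

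We can satisfy $A$ with $\mathbf Y=\mathbf y_{\langle S,T\rangle}$ and $\mathbf Y'=\mathbf y_{\langle T,T\rangle}$. In case (b) this is clear. In case (a), instantiate the copy of $\mathbf L$ by the active substitution that gives the larger of the two bounds from Proposition 2(a). If nothing is active in $\langle S,T\rangle$, take $\mathbf y_{\langle S,T\rangle}=\mathbf 0$.

*Case 1: $B$ is classical, and $S=T$.* Literal (2) says exactly that (7) holds for the value of $\mathbf Y$. This gives the left-to-right direction of (6). The converse follows from $G\subseteq F$.

*Case 2: $\ell$ is $p$, and $d=1$.* Under an active substitution, let $\mathbf v$ and $\mathbf v'$ be the values selected by $\mathbf Y$ and $\mathbf Y'$.

Suppose that (3) and (4) hold, and that a substitution is active in $I$. If $p(\mathbf u,\mathbf v)\in T$, then $I$ satisfies this atom by (3). Otherwise $I$ satisfies $p(\mathbf u,\mathbf v')$ by (4). So $B$ holds.

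Conversely, suppose that $B$ holds, and choose $\mathbf Y,\mathbf Y'$ as above. Under a substitution active in $\langle T,T\rangle$, the requirement of (3) on $\langle T,T\rangle$ is trivial, and that of (4) holds because $p(\mathbf u,\mathbf v')\in T$. Under a substitution active in $\langle S,T\rangle$, we have $p(\mathbf u,\mathbf v)\in S$. So the head of (3) holds and the last condition of (4) fails. ∎

### A.3 Proof of Proposition 4

A transversal $P$ meets every $F_i$, so $I_P$ is not an HT-model of $\Pi$. For $C_{\pi,\ell}$, the two components of $I_P$ are equal. For $R_\pi$, the second component $T$ contains $w$, so $\langle T,T\rangle$ is an HT-model. In both cases it is $I_P$ itself that violates an instance.

(a) With $T$ fixed, each ground implication in the body of a flat instance is a Horn condition on $S$. Hence the sets $S$ for which $\langle S,T\rangle$ satisfies the body are closed under intersection. Failure of the head is inherited by subsets of $S$. So if $I_P$ and $I_{P'}$ violate $\rho$, then $I_{P\cap P'}$ does too. For distinct transversals this is impossible, because $P\cap P'$ misses some $F_i$.

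(b) Violation of $\rho$ by $I_P$ is a conjunction of conditions, each mentioning at most $k$ atoms. There is one for the head and one for each ground implication in the body.

We build a tree of sets of private elements, with root $\emptyset$. A node $P_0$ with fewer than $m$ elements misses some $F_i$. So $I_{P_0}$ does not violate $\rho$, and we can choose a condition that fails for it. The children of $P_0$ are the sets $P_0\cup\{\mathbf v\}$ such that $\mathbf v\notin P_0$ is private and this condition mentions $p(\mathbf v)$.

If a transversal $P$ includes $P_0$ and $I_P$ violates $\rho$, then the chosen condition holds for $P$, so $P$ includes a child of $P_0$. Level $j$ of the tree therefore has the required properties. ∎

### A.4 Proof of Proposition 5

Consider integer tuples divided into blocks $(\mathbf a,\mathbf b_1,\dots,\mathbf b_h)$. Call a set of them *spread* if all have the same $\mathbf a$, and any two differ in every block $\mathbf b_j$.

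**Lemma 3.** *A definable set with arbitrarily large spread subsets has spread subsets of size $n$ with entries $O(n)$.*

*Proof.* The set is a finite union of affine images $f(\mathbb N^r)$. Two members of a large enough spread subset lie in the same image, say $f(\lambda)$ and $f(\lambda+\delta)$. The linear part of $f$ maps $\delta$ to a tuple that is zero in block $\mathbf a$ and nonzero in every other block. Take the points $f(n\|\delta\|\mathbf 1+j\delta)$ for $1\le j\le n$, where $\mathbf 1$ is the all-ones vector. ∎

*Proof of Proposition 5.* (a) Consider the tuples $((\mathbf z,\mathbf x_1,\dots,\mathbf x_m),\mathbf v_1,\dots,\mathbf v_m)$ in which $\mathbf v_i$ is a private element of $F(\mathbf z,\mathbf x_i)$. They form a definable set. An $(m,n)$-forest gives a spread subset of size $n$, and conversely. Apply Lemma 3.

(b) Let $d$ be the rank, and choose $m_0$ so that there is no $(m_0,d+1)$-forest. Take an $(m,2)$-forest with $m$ large. By Lemma 1, a union $K$ of $m_0-1$ of its sets leaves at most $d$ elements of each other set. These remainders are distinct, since each contains two private elements.

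By the sunflower lemma [6], any sufficiently large family of sets of size at most $d$ contains a prescribed number of sets whose pairwise intersections all equal one set $C$. So we obtain arbitrarily many sets $F(\mathbf z,\mathbf x)\setminus(K\cup C)$ that are pairwise disjoint and have between $2$ and $d$ elements.

Consider the tuples $(\mathbf a,\mathbf x,\mathbf v_1,\dots,\mathbf v_d)$ in which $\mathbf a$ describes $\mathbf z$, the $m_0-1$ tuples defining $K$, and a set $C$ of at most $d$ elements, and
$$F(\mathbf z,\mathbf x)\setminus(K\cup C)=\{\mathbf v_1,\dots,\mathbf v_d\},\qquad \mathbf v_1\ne\mathbf v_2.$$
They form a definable set with arbitrarily large spread subsets. Lemma 3 gives a spread subset of size $d^2n$ with entries $O(n)$.

In this subset, an element occurs at most once in each position $\mathbf v_j$. So each set $\{\mathbf v_1,\dots,\mathbf v_d\}$ meets fewer than $d^2$ others, and we can greedily choose $n$ pairwise disjoint ones. Their elements lie outside $K\cup C$, and are therefore private among the corresponding sets $F(\mathbf z,\mathbf x)$. ∎

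### A.5 Proof of Proposition 6

A *clique* of a relation $\Phi$ is a sequence $x_1,\dots,x_m$ of integer tuples, not necessarily distinct, such that $\Phi(x_i,x_j)$ whenever $i<j$. The existence of infinite cliques is known to be decidable (see [1]), and directions of the second kind below correspond to that case.

**Lemma 4.** *It is decidable whether a definable relation has arbitrarily long cliques.*

*Proof.* Eliminate quantifiers. By Ramsey's theorem, the disjuncts can be treated separately. By the pigeonhole principle, we can also restrict all $x_i$ to one residue class at a time, and an affine substitution then removes the congruences. So assume that $\Phi(x,y)$ is a finite system
$$a_l(x)\le b_l(y)+c_l,$$
with integer linear forms $a_l,b_l$. Call an integer vector $u$ a *direction* if one of the following holds.

1. $a_l(u)\le b_l(u)$ for all $l$, strictly for some $l$.
2. For all $l$, either $b_l(u)>0$ or $a_l(u)\le0=b_l(u)$, and not all forms vanish at $u$.
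3. For all $l$, either $a_l(u)<0$ or $a_l(u)=0\le b_l(u)$, and not all forms vanish at $u$.

Given a direction and $m$, take positive integers $n_1,\dots,n_m$ that are, respectively, equal, rapidly increasing or rapidly decreasing. Then $a_l(n_iu)\le b_l(n_ju)$ for all $l$ and all $i<j$. For some $l_0$ depending only on $u$, all these inequalities are strict. Adding $Nn_iu$ to $x_i$, with $N$ large, turns a clique of the system without $l_0$ into a clique of the whole system. So $l_0$ can be deleted without changing the answer.

The existence of a direction is decidable, so we can repeat this until none is left. We claim that then there are arbitrarily long cliques iff $\Phi(x,x)$ for some $x$. This is a decidable condition, and it is clearly sufficient.

Suppose that there are arbitrarily long cliques but no such $x$. By Ramsey's theorem and compactness, an elementary extension of $(\mathbb Z,+,<)$ contains an indiscernible sequence $(x_i)_{i\in\mathbb Z}$ with $\Phi(x_i,x_j)$ for $i<j$. Let $|x|$ be the largest absolute value of a form $a_l$ or $b_l$ at $x$. Then $|x_1-x_0|\ge1$, since otherwise $\Phi(x_0,x_0)$ would hold.

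By indiscernibility, one form attains $|x_j-x_i|$ for all $i<j$, and it is strictly monotone along the sequence. Hence $|x_k-x_i|=|x_k-x_j|+|x_j-x_i|$ for $i<j<k$. Reversing the sequence replaces $(a_l,b_l)$ by $(-b_l,-a_l)$, which preserves directions of kind 1 and exchanges kinds 2 and 3. So we may assume that $|x_2-x_1|\ge|x_1-x_0|$.

Put $y_i=x_i-x_0$. Then $|y_{j+1}|\ge2|y_j|$ for $j\ge1$, so indiscernibility gives $|y_2|>n|y_1|$ for all $n\in\mathbb N$. Call a number *small* if its absolute value is at most $n|y_1|$ for some $n\in\mathbb N$, and *large* otherwise.

We use the following rounding step. *For any vector $\xi$ of the extension and finitely many integer linear forms, there is an ordinary integer vector at which the forms small at $\xi$ vanish and the others have the same signs as at $\xi$.* Indeed, let $J$ be the matrix of the small forms, and choose a rational matrix $J'$ with $JJ'J=J$. For a common denominator $n>0$ of $J'$, the vector $n\xi-nJ'J\xi$ lies in the kernel of $J$ and differs from $n\xi$ by small entries. So it has the required signs, and by elementarity an ordinary vector has them too.

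With $e_l=b_l(x_0)-a_l(x_0)$, we have
$$a_l(y_i)\le b_l(y_j)+e_l+c_l\qquad(0\le i<j).\tag{8}$$

*Case 1: some $e_l$ is large.* By (8) with $(i,j)=(0,1)$, every large $e_l$ is positive. Rounding $x_0$ with respect to the forms $b_l-a_l$ gives a direction of kind 1.

*Case 2: all $e_l$ are small.* If $b_l(y_2)$ is large, it is positive by (8) with $(i,j)=(1,2)$. If it is small, then so is $b_l(y_3)$ by indiscernibility, and (8) with $(i,j)=(2,3)$ shows that $a_l(y_2)$ is small or negative. Some form is large at $y_2$. Rounding $y_2$ with respect to the forms $a_l,b_l$ gives a direction of kind 2.

Both cases contradict the absence of directions. ∎

*Proof of Proposition 6.* Fix $d$. Relate two tuples $(\mathbf z,\mathbf x,\mathbf v_1,\dots,\mathbf v_d)$ if they have the same $\mathbf z$, and each lists $d$ distinct elements of its own set $F(\mathbf z,\mathbf x)$ that lie outside the set of the other. The rank is at least $d$ iff this relation has arbitrarily long cliques, which is decidable by Lemma 4. It remains to decide whether the rank is infinite.

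Each $F(\mathbf z,\mathbf x)$ is a product of $k$ sets of integers, for a fixed $k$. Quantifier elimination gives $h$ and $M$ such that, for each factor, at most $h$ cuts divide $\mathbb Z$ into intervals on which membership depends only on the residue modulo $M$.

For a list of $m$ sets, these cuts and residues divide $\mathbb Z^k$ into at most $((mh+1)M)^k$ cells. Each cell is a product of arithmetic progressions with difference $M$, and the private part of each set is a union of cells. So a private part with more than $((mh+1)Mn)^k$ elements contains a progression
$$\mathbf v,\ \mathbf v+M\mathbf e_j,\ \dots,\ \mathbf v+nM\mathbf e_j,$$
where $\mathbf e_j$ is a coordinate vector.

Now relate two tuples $(\mathbf z,\mathbf x,\mathbf v,j,n)$ with $n\ge0$ and $1\le j\le k$ if they have the same $\mathbf z$ and different $n$, and the progression of each lies in its own set and avoids the set of the other. This relation is definable. If the rank is infinite, the preceding paragraph gives arbitrarily long cliques. Conversely, a clique of length $m+d$ has at least $m$ members with $n\ge d$, and these give an $(m,d)$-forest.

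Thus Lemma 4 decides whether the rank is infinite. If it is finite, we find it by testing $d=1,2,\dots$ in turn. ∎
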